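# Hedging Forecasts against Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

One predictor often serves many decision-makers. If it may be miscalibrated, each of them can work out a rule that minimizes their own worst-case regret. Could the forecaster do this for all of them, by publishing one adjusted forecast that everyone takes at face value? For two actions and two outcomes, the optimal thresholds of Rothblum and Yona can be implemented in exactly this way.

We answer the question for arbitrary decision tasks with $k$ outcomes. We measure an adjustment by the largest ratio, over all tasks, between the worst-case regret it causes and that task's own minimax regret. For small calibration error $\alpha$, the best ratio is $\Theta(k^{1/2})$ under expected calibration error and $\Theta(k^{2/3})$ under maximum calibration error. More generally, we determine it up to absolute constants for every $L_p$ calibration error, every $\alpha\le 1/2$ and every number of actions. For deterministic adjustments we find the leading constant. The optimum is attained by mixing in the uniform distribution with a weight much larger than $\alpha$. Any adjustment that stays within the calibration error has ratio $\Omega(k)$.

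## 1 Introduction

Consider a model that outputs a probability for each of $k$ possible diagnoses. A pharmacist uses it to screen for contraindications, a ward uses it to assign beds, and a surgeon uses it to choose a procedure. The model's provider may know none of their costs. Under perfect calibration this does not matter: each user does best by acting as though the forecast were true.

Miscalibration disturbs this division of labor. Rothblum and Yona [RY23] study a user with a binary decision about a binary outcome, who knows only that the calibration error is at most $\alpha$. They find the treatment threshold with the smallest worst-case regret, and show that it departs from the usual one when the costs are very asymmetric. As stated, their correction is made by the user, from the user's own costs.

### 1.1 From conservative decisions to conservative forecasts

The optimal threshold of [RY23] is monotone in the user's cost ratio. Inverting it gives one map on forecasts, independent of the costs, such that a user who trusts the mapped forecast follows their own optimal threshold. We call a map on forecasts a *hedge*. How much of this survives when there are more outcomes and more actions?

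To see the difficulty, let $k=100$ and $\alpha=0.01$, and suppose the model is certain of the first diagnosis. Any one of the other 99 could have probability $0.01$, and for some user it could be catastrophic. Reporting $0.01$ for each of them would erase the forecast. Spreading a total of $0.01$ among them gives a plausible forecast, but one that may understate a risk 99-fold. The forecaster has to trade one kind of user against another.

Our contributions are:

**(1) A task-by-task criterion for hedging.** We compare each user with the best rule designed for that user's task. The *ratio* of a hedge is the largest factor that any user loses, and the *price of hedging* is the smallest possible ratio. An additive guarantee proportional to the range of the utilities says little to a user who faces a rare and very large loss. A ratio needs no bound on the utilities.

**(2) The price of hedging.** Under $L_p$ calibration error $\alpha$, for tasks with at most $n$ actions, the price is

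$$\Theta\Big(\min\big\{\sqrt{nk},\ k^{\gamma/(\gamma+1)}\big\}+\alpha k\Big),\qquad \gamma=\min\{p,2\}.$$

The standard task-independent method in minimax regret optimization, acting on a central scenario, gives a factor of order $k$ here. Improving on it requires publishing a forecast outside the set of plausible truths. In the example above, under expected calibration error, every deterministic hedge that moves forecasts by at most $0.01$ has ratio at least 98. Mixing in 10% of the uniform distribution has ratio at most 16.

**(3) Optimality of smoothing.** For every hedge, even a randomized one, there is a single smoothing weight that does as well up to an absolute constant, simultaneously for all $\alpha$, $p$ and $n$. This also determines the cost of not knowing $\alpha$. Among deterministic hedges, smoothing attains the optimal leading constant, which we compute for every $p$.

**Organization.** Section 2 sets up calibration and regret, and Section 3 defines hedges. Section 4 examines hedges that stay close to the forecast. Section 5 states the main results. Related work and open questions are in Sections 6 and 7. Complete proofs are in the appendices.

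## 2 Preliminaries

Let $\Delta$ be the set of distributions on $k\ge2$ outcomes, with vertices $e_1,\dots,e_k$ and uniform distribution $u$. We use the total variation distance $\|y-x\|=\frac12\sum_i|y_i-x_i|$. Inequalities between vectors are coordinatewise. Throughout, $0<\alpha\le 1/2$, $1\le p\le\infty$ and $\gamma=\min\{p,2\}$.

### 2.1 Calibration

Consider a predictor with finitely many values. Let $V\in\Delta$ be its forecast for a random individual, and let $Y\in\Delta$ be the conditional distribution of the outcome given $V$. Only the law of this pair matters.

**Definition 1 (Calibration error).** An *instance* is a finitely supported law of a pair $(V,Y)\in\Delta^2$ in which $Y$ is a function of $V$. Its $L_p$ calibration error is $(\mathbb E\|Y-V\|^p)^{1/p}$.

The case $p=1$ is the expected calibration error (ECE). The case $p=\infty$, read as a maximum over the support, is the maximum calibration error (MCE).

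### 2.2 Tasks and regret

**Tasks.** A *task* is a nonempty compact set $U\subset\mathbb R^k$ of actions. Action $a$ has utility $a_i$ under outcome $i$. We often specify an action by its expected utility $x\mapsto\langle a,x\rangle$, which can be any affine function on $\Delta$. A mixed action is a point $\sigma\in\operatorname{conv}U$. Its regret when the outcome has distribution $y$ is

$$r(\sigma,y)=G(y)-\langle\sigma,y\rangle\ \ge 0,\qquad\text{where } G(y)=\max_{a\in U}\langle a,y\rangle .$$

**Rules.** A *rule* is any map $\delta:\Delta\to\operatorname{conv}U$.

**Definition 2 (Cost).** The cost of $\delta$ is the supremum of $\mathbb E\,r(\delta(V),Y)$ over instances with $L_p$ calibration error at most $\alpha$. The *minimax regret* $\mathrm{OPT}_p(U)$ is the infimum of the cost over all rules.

Regret is thus measured against the best function of the forecast in hindsight. This replaces the best threshold in [RY23], since multiclass forecasts are not ordered.

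## 3 From Thresholds to Hedges

In the setting of [RY23], write $v\in[0,1]$ for the predicted risk and $\theta$ for the true risk at which treatment becomes worthwhile. Solve their formulas for $\theta$. Up to conventions at the ends of their grid, their rule is to treat when $\varphi(v)>\theta$. Here $\varphi$ is the identity on $[\alpha,1-\alpha]$ and satisfies $\varphi(1-v)=1-\varphi(v)$, and for $v<\alpha$ it is

$$\varphi_{\rm MCE}(v)=\frac{v+\alpha}{2},\qquad \varphi_{\rm ECE}(v)=\frac{\alpha}{1+\alpha-v}.$$

Neither map involves $\theta$. This suggests the following definition.

**Definition 3 (Hedge, ratio, price).** A *hedge* $\varphi$ maps each $v\in\Delta$ to a possibly random forecast $\varphi(v)\in\Delta$. A user with task $U$ best responds to $\varphi(v)$, breaking ties in some measurable way. This defines a rule $\delta_\varphi$.

For $n\in\{2,3,\dots,\infty\}$, the *ratio* $\rho(\varphi)$ is the least $C$ such that

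$$\operatorname{cost}(\delta_\varphi)\le C\cdot \mathrm{OPT}_p(U)$$

for every task with at most $n$ actions and every tie-breaking. It is $\infty$ if there is no such $C$. The case $n=\infty$ allows all tasks. The *price of hedging* is $\inf_\varphi\rho(\varphi)$.

The benchmark may randomize, so it is stronger than the threshold rules of [RY23].

Always $\rho(\varphi)\ge1$, because some two-action task has positive minimax regret. For instance, take the actions $0$ and $x_1-\frac12$. At the forecast $(e_1+e_2)/2$, every mixed action has regret at least $\alpha/2$ against some truth within distance $\alpha$.

## 4 Staying close to the forecast

A natural hedge reports a central point of the plausible set $K_v=\{y\in\Delta:\|y-v\|\le\alpha\}$. The map $\varphi_{\rm MCE}$ does this. The classical midpoint argument [KZ06, ABV09] gives the following bound.

**Lemma 1 (Centroid hedge).** Under MCE, the hedge that maps $v$ to the centroid of $K_v$ has ratio at most $k$.

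The proof is in Appendix A. No plausible report does substantially better.

**Example** (Plausible forecasts are costly). Suppose $\varphi$ is deterministic and $q=\varphi(e_1)$ is within distance $\alpha$ of $e_1$. Then $q_i\le\alpha/(k-1)$ for some $i\ne1$. Take $\theta>\alpha/(k-1)$ and consider the actions $0$ and $\theta-x_i$.

Always choosing $0$ costs at most $\theta$. A user who trusts $q$ chooses the other action, and has regret at least $\alpha-\theta$ when the truth is $(1-\alpha)e_1+\alpha e_i$. Letting $\theta\downarrow\alpha/(k-1)$ gives $\rho(\varphi)\ge k-2$, for every $p$.

## 5 Hedging under miscalibration

The example shows that the forecaster should move further than $\alpha$. But a large move harms users even when the original forecast was correct. So we ask:

> *How far should a forecast be moved, and how much must some user still lose?*

**Theorem 1 (The price of hedging).** For all $k,n,p$ and $\alpha$, the price of hedging is within absolute constant factors of

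$$\min\big\{\sqrt{nk},\ k^{\gamma/(\gamma+1)}\big\}+\alpha k .$$

For small $\alpha$, this gives the following orders of magnitude.

| Calibration error | Two actions | Any number of actions |
|---|---|---|
| ECE | $k^{1/2}$ | $k^{1/2}$ |
| $L_p$, $1<p<2$ | $k^{1/2}$ | $k^{p/(p+1)}$ |
| $L_p$, $p\ge2$, including MCE | $k^{1/2}$ | $k^{2/3}$ |

Theorem 1 follows from a description of all hedges. For a deterministic hedge, define its *displacement* and its *understatement* by

$$t(\varphi)=\sup_v\frac{\|\varphi(v)-v\|}{\alpha},\qquad \Lambda(\varphi)=\inf\{\lambda:\ y\le\lambda\varphi(v)\text{ whenever }\|y-v\|\le\alpha\}.$$

Note that $1\le\Lambda(\varphi)\le\infty$. *Smoothing* with weight $s$ is the hedge $S_s(v)=(1-s)v+su$. Finally, put

$$g(t)=\min\{nt,\ t^\gamma\},\qquad F(t)=\frac kt+g(t),$$

with $g(0)=0$ and $F(0)=\infty$.

**Theorem 2 (Smoothing is as good as any hedge).**

(a) Every deterministic hedge has ratio within a factor of 14 of $\Lambda(\varphi)+g(t(\varphi))$.

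(b) For $0<s\le1/2$, we have $\rho(S_s)\le 28\,F(s/\alpha)$.

(c) For every hedge $\varphi$, possibly randomized, there is an $s\in[0,1/2]$ depending only on $\varphi$ such that $\rho(\varphi)\ge F(s/\alpha)/60$ for all $\alpha$, $p$ and $n$.

By part (a), a deterministic hedge can fail in only two ways: it understates some plausible probability, or it moves some forecast too far. For example, any map that leaves zero probabilities at zero has infinite ratio. Balancing the two terms of $F$ when $n=\infty$ gives a smoothing weight of order $\alpha k^{1/2}$ under ECE and $\alpha k^{1/3}$ under MCE.

The experiments in [RY23] show that overestimating $\alpha$ loses utility. Since $s$ in part (c) does not depend on $\alpha$, we can say what uncertainty about $\alpha$ costs.

**Corollary 1 (Unknown miscalibration).** Suppose that one hedge must serve every $\alpha\in[\alpha_0,\kappa\alpha_0]$, where $\kappa\ge1$ and $\kappa\alpha_0\le1/2$. The best worst-case ratio over this range is within absolute constant factors of

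$$\min\big\{\sqrt{n\kappa k},\ (\kappa k)^{\gamma/(\gamma+1)}\big\}+\alpha_0\kappa k .$$

Knowing $\alpha$ only up to a factor $\kappa$ is therefore like having $\kappa$ times as many outcomes. In particular, the exponents $1/2$ and $2/3$ already appear for binary outcomes.

For deterministic hedges we can go beyond orders of magnitude.

**Theorem 3 (Leading constants).** Fix $p$ and let $n=\infty$. As $k\to\infty$ with $\alpha=o(k^{-1/(\gamma+1)})$, the best ratio of a deterministic hedge is $(c_p+o(1))\,k^{\gamma/(\gamma+1)}$, and smoothing attains this. Here

$$c_p=\begin{cases}1 & 1\le p\le2,\\[4pt] \left(\dfrac{(2+\nu)^{2+\nu}}{4\,\nu^{\nu}}\right)^{1/3} & 2<p\le\infty,\quad \nu=1-2/p.\end{cases}$$

In particular, $c_\infty=(27/4)^{1/3}$. Under ECE, for every $k$ and every $\alpha\le1/(2\sqrt k)$, the best deterministic ratio lies between $\sqrt{k-1}-1$ and $\sqrt k+2\alpha k+4$.

The proofs are in Appendices B–D. The upper bounds are obtained in three steps.

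1. Convert the cost of an arbitrary rule into a pointwise bound on the regret of one mixed action at each forecast.
2. Chain these bounds along a segment. This shows that regret grows at most quadratically with distance, which is why the exponent stops changing at $p=2$.
3. Compare the user's action with the benchmark's action *at the published forecast*, by reflecting the truth through that forecast. The benchmark has to perform well there too, however far the published forecast is from the truth.

The second step has a consequence that does not involve hedges: root-mean-square calibration protects every user nearly as well as MCE does.

**Proposition 1.** For every task and every $p\ge2$, we have $\mathrm{OPT}_\infty(U)\le \mathrm{OPT}_p(U)\le4\,\mathrm{OPT}_\infty(U)$.

## 6 Further Related Work

**Decisions from miscalibrated forecasts.** The minimax regret formulation is due to [RY23]. Our Lemma 2 is a dual form of their reduction to predictors with two values. Kiyani et al. [KHPR25] derive maximin-utility rules for high-dimensional forecasts under partial calibration. Their rules best respond to an adjusted forecast, but in general the adjustment depends on the task.

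**One forecast for many tasks.** Omniprediction [GKR+22], U-calibration [KPST23] and calibration decision loss [HW24] give additive guarantees over classes of suitably bounded losses. Hartline, Wu and Yang [HWY25] and Gopalan et al. [GSTT26] obtain such guarantees by adding noise to smoothly calibrated forecasts. Their lower bounds concern the worst task in the class, whereas we compete with each task's own optimum.

Closest in spirit is the work of Frongillo et al. [FLMS26] on online forecasting. One algorithm, which uses Laplace smoothing, comes within a factor $O(k\log T)$ of the $T$-round minimax regret of every proper loss. They also show that this algorithm can lose a factor of order $k$. As in our second step, they use the minimax regret to control the curvature of $G$. Their forecaster learns from outcomes, while ours has only a forecast and a calibration bound, so the two results concern different quantities.

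**Minimax regret optimization.** Optimizing for a central scenario gives a factor 2 under interval uncertainty [KZ06], and a factor equal to the number of scenarios under discrete uncertainty (see [ABV09]). Goerigk and Chassein [GC16] improve the latter by any fixed constant factor by aggregating scenarios. Our polynomial improvement relies on a feature of the calibration problem: the worst case ranges over forecasts as well as truths.

**Tools.** Mixing with the uniform distribution is a standard device. When applied to training targets, it is called label smoothing [SVI+16]. The quadratic bound in Lemma 3 adapts the classical scaling inequality for the second modulus of smoothness [DL93].

## 7 Discussion

With many outcomes, no single adjusted forecast serves every user optimally. The loss can nevertheless be much smaller than that of any plausible forecast, and a hedge with one parameter achieves it.

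Full multiclass calibration is a demanding assumption when $k$ is large. However, our upper bounds come from pointwise inequalities. They therefore also apply when $Y$ is the outcome distribution given all covariates and $\alpha$ bounds the estimation error.

We have not determined the leading constant for randomized hedges, or the exact price for a fixed small $k$. It would also be interesting to find the price under weaker guarantees, such as smooth or class-wise calibration, where the benchmark itself has to change.

## Appendix A. Proof of Lemma 1

We use the Minkowski–Radon theorem (see [Grü63]): if $K$ is a $d$-dimensional convex body with centroid $q$, and $y\in K$, then $q-(y-q)/d\in K$.

Let $q$ be the centroid of $K_v$ and let $y\in K_v$. The theorem gives $z\in K_v$ with $y+(k-1)z=kq$. A best response $a$ to $q$ therefore minimizes $r(\cdot,y)+(k-1)r(\cdot,z)$ over mixed actions. For any rule $\delta$,

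$$r(a,y)\le r(a,y)+(k-1)r(a,z)\le r(\delta(v),y)+(k-1)r(\delta(v),z)\le k\operatorname{cost}(\delta).\qquad\blacksquare$$

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 Upper bounds

Fix a task and an arbitrary rule $\delta$, and let $R$ be its cost. To prove $\rho(\varphi)\le C$, it suffices to show that $\operatorname{cost}(\delta_\varphi)\le CR$.

**Part 1: a pointwise bound.**

**Lemma 2.** There are mixed actions $(\sigma_x)_{x\in\Delta}$ and numbers $A,B\ge0$ with $A+B\le R$ such that

$$r(\sigma_x,y)\le\omega(\|y-x\|/\alpha)\qquad\text{for all }x,y\in\Delta .$$

Here $\omega(\tau)=A+B\tau^p$ if $p<\infty$. If $p=\infty$, then $A=R$ and $B=0$, and $\omega$ equals $R$ on $[0,1]$ and $\infty$ beyond.

*Proof.* For $p=\infty$, take $\sigma_x=\delta(x)$ and consider instances supported on one pair.

Let $p<\infty$. By compactness of $\operatorname{conv}U$, for each $x$ there is a sequence of distinct points tending to $x$ along which $\delta$ converges. Call the limit $\sigma_x$.

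For $b\ge0$, let $\psi(b)$ be the supremum of $\mathbb E\,r(\sigma_x,y)$ over all finitely supported laws of $(x,y)$ with $\mathbb E(\|y-x\|/\alpha)^p\le b$. In this definition $y$ need not be a function of $x$. The function $\psi$ is bounded, nonnegative and nondecreasing. It is concave because such laws can be mixed.

Take such a law with $b<1$. Replace the first coordinate of each atom by a late term of the corresponding sequence, choosing all these terms distinct. The result is an instance with calibration error at most $\alpha$, so $\delta$ has expected regret at most $R$ on it. Passing to the limit gives $\psi(b)\le R$. A concave function is continuous in the interior of its domain, so $\psi(1)\le R$.

Let $b\mapsto A+Bb$ be a supporting line of $\psi$ at $1$. Then $B\ge0$, $A\ge\psi(0)\ge0$ and $A+B=\psi(1)\le R$. Applying $\psi(b)\le A+Bb$ to a law with one atom proves the lemma. ∎

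**Part 2: growth along a segment.**

**Lemma 3.** Let $x,y\in\Delta$ and $T=\|y-x\|/\alpha$. For every $h>0$,

$$r(\sigma_x,y)\le\omega(h)\,(1+T/h)^2. \tag{1}$$

If the task has at most $n$ actions, then also $r(\sigma_x,y)\le4nR(1+T)$.

*Proof.* Let $N=\lfloor T/h\rfloor+1$, $x_j=x+\frac jN(y-x)$ and $f_j=r(\sigma_x,x_j)$. Consecutive points are within distance $h\alpha$. Thus $f_0\ge0$ and $f_1\le\omega(h)$. For $0<j<N$, the inequality $G(x_j)\ge\langle\sigma_{x_j},x_j\rangle$ gives

$$\begin{aligned}f_{j+1}-2f_j+f_{j-1}&=G(x_{j+1})-2G(x_j)+G(x_{j-1})\\&\le r(\sigma_{x_j},x_{j+1})+r(\sigma_{x_j},x_{j-1})\le2\omega(h).\end{aligned}$$

Hence $f_j-f_{j-1}\le(2j-1)\omega(h)$. Adding the increments for $j\ge2$ to $f_1$ gives $f_N\le N^2\omega(h)$, which proves (1).

For the second claim take $h=1$, so that $\omega(h)\le R$. On the segment, $G$ is piecewise affine with at most $n-1$ breakpoints. The $j$th second difference vanishes unless a breakpoint lies strictly between $x_{j-1}$ and $x_{j+1}$. So at most $2(n-1)$ second differences are nonzero. Every increment is then at most $R+4(n-1)R$, and $f_N\le4nRN$. ∎

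*Proof of Proposition 1.* The first inequality holds because the $L_p$ error is at most the MCE. For the second, take a rule with cost $R$ under MCE, so that $\sigma_x=\delta(x)$. By (1) with $h=1$, its regret is at most $R(1+\|Y-V\|/\alpha)^2$. This has expectation at most $4R$ when the $L_2$ error is at most $\alpha$. ∎

Using Lemma 2 when $p\le2$, and (1) with $h=1$ when $p>2$, we obtain for every $p$

$$r(\sigma_x,y)\le R\cdot\min\{4n(1+T),\ (1+T)^\gamma\}. \tag{2}$$

**Part 3: reflection.**

**Lemma 4.** Let $a$ be a best response to $q\in\Delta$. Let $y\in\Delta$ satisfy $y\le\lambda q$, and put $T=\|y-q\|/\alpha$. Then

$$r(a,y)\le r(\sigma_q,y)+A\lambda+RT .$$

*Proof.* Let $\mu=\max\{\lambda,T\}$ and $z=((\mu+1)q-y)/\mu$. Then $z\in\Delta$ and $\|z-q\|/\alpha=T/\mu\le1$. Since $a$ is a best response to $q$, we have $\langle\sigma_q-a,q\rangle\le0$. Writing $y=(\mu+1)q-\mu z$ gives

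$$r(a,y)-r(\sigma_q,y)=\langle\sigma_q-a,y\rangle\le\mu\langle a-\sigma_q,z\rangle\le\mu\, r(\sigma_q,z)\le\mu\,(A+BT/\mu).$$

The right side is at most $A\lambda+(A+B)T$. ∎

*Upper bound in Theorem 2(a).* Write $t=t(\varphi)$ and $\Lambda=\Lambda(\varphi)$, and assume $\Lambda<\infty$. Fix an instance with error at most $\alpha$ and put $D=\|Y-V\|/\alpha$. Then $\mathbb ED\le1$ and $\mathbb ED^\gamma\le1$. With $q=\varphi(V)$ we have $T\le t+D$.

If $D\le1$, then $Y\le\Lambda q$. If $D>1$, the point $V+(Y-V)/D$ lies in $K_V$ and dominates $Y/D$, so $Y\le\Lambda Dq$. We may therefore take $\lambda=\Lambda(1+D)$ in Lemma 4. By (2) and Minkowski's inequality,

$$\rho(\varphi)\le2\Lambda+(t+1)+\min\{4n(t+2),(t+2)^\gamma\}.$$

For $t\le1$, the last two terms sum to at most $11\le11\Lambda$. For $t\ge1$ we have $g(t)\ge t$, and they sum to at most $2g(t)+12g(t)$. In both cases $\rho(\varphi)\le14(\Lambda+g(t))$. ∎

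*Proof of Theorem 2(b).* Let $t=s/\alpha$, $q=S_s(v)$ and $D=\|y-v\|/\alpha$. We have $y_i\le v_i+\alpha D$ and $q_i\ge v_i/2+s/k$. Hence

$$y\le(2+kD/t)\,q. \tag{3}$$

So $\Lambda(S_s)\le2+k/t$, and clearly $t(S_s)\le t$. Also $F(t)\ge2$: for $t\le1$ we have $k/t\ge2$, and for $t\ge1$ we have $F(t)\ge 2/t+t$. The upper bound in (a) now gives $\rho(S_s)\le14(2+F(t))\le28F(t)$. ∎

### B.2 Lower bounds

We use one task for each way in which a hedge can fail. In both lemmas $\varphi$ may be randomized, $v\in\Delta$ is fixed, $Q=\varphi(v)$, and $0<\pi\le1$.

**Lemma 5 (Understatement).** Suppose $\|y-v\|\le\alpha$, $y_i>0$ and $\Pr[Q_i\le b]\ge\pi$. Then $\rho(\varphi)\ge\pi(y_i/b-1)$, which is read as $\infty$ if $b=0$.

*Proof.* For $\theta>b$, take the actions $0$ and $\theta-x_i$. Always choosing $0$ costs at most $\theta$. On the instance supported on $(v,y)$, the user chooses the second action with probability at least $\pi$, and its regret is at least $y_i-\theta$. Let $\theta\downarrow b$. ∎

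**Lemma 6 (Displacement).** For a set $J$ of outcomes, let $Z(x)=\sum_{i\in J}(x_i-v_i)/\alpha$. If $t\ge0$ and $\Pr[Z(Q)\ge t]\ge\pi$, then $\rho(\varphi)\ge\pi g(t)/12$.

*Proof.* Since $\rho(\varphi)\ge1$, we may assume $t\ge1$. Let $m=\lfloor\min\{n-1,t^{\gamma-1}\}\rfloor$. Then $mt\ge g(t)/2$ and $m+1\le2t^{\gamma-1}$. Put $z_j=jt/(m+1)$ for $1\le j\le m$, and take the $m+1\le n$ actions

$$a_l(x)=\sum_{j>l}\big(z_j-Z(x)\big),\qquad l=0,\dots,m .$$

Then $G(x)=\sum_j(z_j-Z(x))_+$.

Suppose we best respond to a forecast $x$ when the truth is $y$. Let $\tau=\|y-x\|/\alpha$, so that $|Z(y)-Z(x)|\le\tau$. Only those $z_j$ in the closed interval between $Z(x)$ and $Z(y)$ contribute to the regret, and each contributes at most $\tau$. For $\tau>0$, their number is at most

$$1+(m+1)\min\{1,\tau/t\}\le1+2t^{\gamma-1}(\tau/t)^{\gamma-1}=1+2\tau^{\gamma-1}.$$

The regret is thus at most $\tau+2\tau^\gamma$, and so $\mathrm{OPT}_p\le3$.

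Now take the perfectly calibrated instance $V=Y=v$. When $Z(Q)\ge t$, the user's only best response is $a_m=0$. Its regret is $\sum_jz_j=mt/2\ge g(t)/4$. ∎

*Lower bound in Theorem 2(a).* Lemma 5, applied to all $v$, $y$ and $i$, gives $\rho\ge\Lambda-1$. Hence $\Lambda\le2\rho$. Lemma 6, applied to each $v$ with $J=\{i:\varphi(v)_i>v_i\}$, gives $g(t(\varphi))\le12\rho$. Add the two bounds. ∎

*Proof of Theorem 2(c).* Let $Q=\varphi(e_1)$, and let $I$ be uniform on $\{2,\dots,k\}$ and independent of $Q$. Let $b$ be a median of $Q_I$, and set $s=(k-1)b/4$. This depends only on $\varphi$. Since $b/2\le\mathbb EQ_I\le1/(k-1)$, we have $s\le1/2$.

Some $i\ge2$ has $\Pr[Q_i\le b]\ge1/2$. Apply Lemma 5 with $y=(1-\alpha)e_1+\alpha e_i$. If $b=0$, then $\rho=\infty$ and we are done. Otherwise

$$\frac{k\alpha}{s}\le\frac{8\alpha}{b}\le8(2\rho+1)\le24\rho .$$

Next, let $W$ be the fraction of indices $i\ge2$ with $Q_i\ge b$. Since $W\le1$ and $\mathbb EW\ge1/2$, we have $\Pr[W\ge1/4]\ge1/3$. On this event $\sum_{i\ge2}Q_i\ge s$. Lemma 6 with $J=\{2,\dots,k\}$ gives $g(s/\alpha)\le36\rho$. Adding the two bounds gives $F(s/\alpha)\le60\rho$. ∎

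If $\|Q-e_1\|\le\alpha$ almost surely, this argument forces $s\le\alpha$, and so $\rho\ge k/24$. Thus randomized hedges that stay within the calibration error also have ratio $\Omega(k)$.

## Appendix C. Proofs of Theorem 1 and Corollary 1

Theorem 1 is the case $\kappa=1$ of the corollary. By Theorem 2(b) and (c), the quantity in the corollary is within absolute constant factors of

$$\inf_{0<s\le1/2}\ \sup_{\alpha\in[\alpha_0,\kappa\alpha_0]}F(s/\alpha).$$

Put $K=\kappa k$ and $t=s/\alpha_0\in(0,1/(2\alpha_0)]$. The first term of $F$ is largest at $\alpha=\kappa\alpha_0$, and the second at $\alpha=\alpha_0$. So the supremum is within a factor 2 of $K/t+g(t)$.

Let $M=\min\{\sqrt{nK},K^{\gamma/(\gamma+1)}\}$ and $t^*=K/M$. Then $K/t^*=g(t^*)=M$. By monotonicity of the two terms, $K/t+g(t)\ge M$ for every $t$. Also $K/t\ge2\alpha_0K$ throughout the allowed range.

Conversely, at $t=\min\{t^*,1/(2\alpha_0)\}$ the sum is at most $2K/t=2\max\{M,2\alpha_0K\}$. ∎

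## Appendix D. Proof of Theorem 3

For $p>2$, let $\nu=1-2/p$ and define

$$h=\Big(\frac{2+\nu}{\nu}\Big)^{1/p},\qquad t_0=\Big(\frac{\nu h^2k}{2}\Big)^{1/3},$$

with $h=1$ when $p=\infty$. Since $h^2=((2+\nu)/\nu)^{1-\nu}$, substitution gives

$$\frac{k}{t_0}=\frac{2t_0^2}{\nu h^2},\qquad \frac{(2+\nu)\,t_0^2}{\nu h^2}=c_p\,k^{2/3}. \tag{4}$$

### D.1 Upper bounds

We keep the notation of Appendix B.1 and use smoothing with $s=\alpha t$. For each choice of $t$ below, the hypotheses give $s\le1/2$ (for large $k$, in the asymptotic statement). Let $q=S_s(V)$. By Lemma 4 and (3), the user's expected regret is at most

$$\mathbb E\,r(\sigma_q,Y)+Ak/t+R(t+3). \tag{5}$$

**The case $1<p\le2$.** Lemma 2 gives $\mathbb E\,r(\sigma_q,Y)\le A+B(t+1)^p$. Since $A+B\le R$,

$$\rho(S_s)\le\max\{k/t+1,\ (t+1)^p\}+t+3.$$

At $t=k^{1/(p+1)}$, this is $(1+o(1))k^{p/(p+1)}$.

**The case $p>2$.** Take $t=t_0$. By (1), $\mathbb E\,r(\sigma_q,Y)\le\omega(h)(1+(t+1)/h)^2$. So (5) is at most

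$$A\Big(\frac kt+\frac{t^2}{h^2}\Big)+B\,\frac{(2+\nu)\,t^2}{\nu h^2}+O_p(Rt).$$

This includes $p=\infty$, where $B=0$. By (4), the coefficients of $A$ and $B$ both equal $c_pk^{2/3}$. Hence $\rho(S_s)\le c_pk^{2/3}+O_p(k^{1/3})$.

**The case $p=1$.** Here the last term of (5) is not negligible, so we argue directly. Let $a$ be a best response to $q=S_s(v)$, and let $D=\|y-v\|/\alpha$ and $L=A+B/\alpha$. By Lemma 2, $r(\sigma_x,z)\le L$ for all $x,z\in\Delta$. Decompose

$$r(a,y)=r(\sigma_v,y)+\langle\sigma_v-a,v\rangle+\langle\sigma_v-\sigma_q,y-v\rangle+\langle\sigma_q-a,y-v\rangle .$$

- The first term is at most $A+BD$.
- From $\langle\sigma_v-a,q\rangle\le0$ we get $(1-s)\langle\sigma_v-a,v\rangle\le s\langle a-\sigma_v,u\rangle\le sL$. So the second term is at most $A+Bt/(1-s)$.
- The $i$th coordinate of every $\sigma_x$ lies in $[G(e_i)-L,\,G(e_i)]$. So the third term is at most $2L\alpha D\le2RD$.
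- The fourth term vanishes if $D=0$. Otherwise let $z=q-\frac{t}{kD}(y-v)$. Then $\|z-q\|=s/k\le\min_iq_i$, so $z\in\Delta$. The term equals $\frac{kD}{t}\langle\sigma_q-a,q-z\rangle$, which is at most $\frac{kD}{t}\,r(\sigma_q,z)\le D(Ak/t+B)$.

Taking expectations, the cost is at most $4R+Ak/t+Bt/(1-s)$. Set $t=\sqrt k$ and use $1/(1-s)\le1+2s$. This gives $\rho(S_s)\le\sqrt k+2\alpha k+4$.

### D.2 Lower bounds

Let $\varphi$ be deterministic. Put $q=\varphi(e_1)$, $Z(x)=(1-x_1)/\alpha$ and $t=Z(q)$. Choose $i\ge2$ with $q_i\le\alpha t/(k-1)$, and let $y^*=(1-\alpha)e_1+\alpha e_i$. By Lemma 5,

$$\rho\ge\frac{k-1}{t}-1, \tag{6}$$

and we may assume $t>0$.

For $0<z<t$ and $1\le\beta\le2$, we define a task $U_{z,\beta}$ with $G(x)=f(Z(x))$, where $f(\zeta)=(z-\zeta)_+^\beta$. For $\beta=1$, its actions are $0$ and $z-Z$. For $\beta>1$, they are the tangents $f(\zeta)+f'(\zeta)(Z-\zeta)$ for $\zeta\in[0,1/\alpha]$. The task has two properties.

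- Best responding to a forecast at distance $\tau\alpha$ from the truth has regret at most $\tau^\beta$. This is immediate for $\beta=1$. For $\beta>1$, it follows by integrating $|f'(\zeta)-f'(\zeta')|\le\beta|\zeta-\zeta'|^{\beta-1}$.
- The only best response to $q$ is $0$. Every other action is strictly decreasing in $Z$ and is nonpositive at $Z=z<t$.

**The case $1\le p\le2$.** The task $U_{z,p}$ has $\mathrm{OPT}_p\le1$. On the instance $V=Y=e_1$, the user's regret is $z^p$. Letting $z\uparrow t$ gives $\rho\ge t^p$. Together with (6), this gives $(\rho+1)^{1+1/p}\ge k-1$. Hence $\rho\ge(k-1)^{p/(p+1)}-1$.

**The case $p>2$.** If $t<k^{1/4}$, then (6) already exceeds $c_pk^{2/3}$ for large $k$. So assume $t\ge k^{1/4}$, with $k$ large. We build one task in which the user pays for both understatement and displacement, while a tailored rule pays for essentially one at a time. Set

$$A_0=\frac{2+\nu}{3},\qquad B_0=\frac{1-\nu}{3},\qquad c=\frac{A_0}{\nu h^2}.$$

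For $p<\infty$, the weighted AM–GM inequality gives $(\tau/h)^2\le\nu+(1-\nu)(\tau/h)^p$. Multiplying by $A_0/\nu$ gives $c\tau^2\le A_0+B_0\tau^p$. Since $A_0+B_0=1$, every instance with error at most $\alpha$ satisfies

$$\mathbb E\max\{cD^2,A_0\}\le1,\qquad D=\|Y-V\|/\alpha. \tag{7}$$

For $p=\infty$, (7) holds because $c=A_0=1$ and $D\le1$.

The task consists of two decisions whose utilities add, so that regrets also add. The first decision is $U_{z,2}$ scaled by $c$, with $z=t-2\sqrt t$. The second has three actions:

$$0,\qquad \ell(x)=\frac{A_0\,(Z(x)-t)}{\sqrt t},\qquad \ell(x)+A_0-\frac{x_i}{\theta},\qquad\text{where }\theta>\frac{\alpha t}{A_0(k-1)} .$$

*A tailored rule.* Best respond to the forecast in the first decision, and best respond among $\{0,\ell\}$ in the second.

- The first regret is at most $cD^2$. It is zero if $Z(V)$ and $Z(Y)$ are both at least $t-2\sqrt t$.
- The second regret is at most $A_0+A_0D/\sqrt t$, since the third action never exceeds $\ell+A_0$. It is zero if $Z(V)$ and $Z(Y)$ are both at most $t-\sqrt t$, since $\ell+A_0\le0$ there.

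If both regrets are positive, then $D>\sqrt t$, and so $A_0\le A_0D/\sqrt t$. In every case the total is at most $\max\{cD^2,A_0\}+2D/\sqrt t$. By (7), $\mathrm{OPT}_p\le1+2/\sqrt t$.

*The user.* At $q$, the user chooses $0$ in the first decision. In the second, the user chooses the third action, because $\ell(q)=0$ and $q_i/\theta<A_0$.

Consider the instance supported on $(e_1,y^*)$, where $Z(y^*)=1<z$. The first regret is $c(t-2\sqrt t-1)^2$, and the second is at least $\alpha/\theta$. Letting $\theta$ decrease to its lower limit gives

$$\rho\ \ge\ \frac{A_0(k-1)/t+c\,(t-2\sqrt t-1)^2}{1+2/\sqrt t}\ =\ (1-o(1))\,A_0\Big(\frac kt+\frac{t^2}{\nu h^2}\Big),$$

uniformly over $t\ge k^{1/4}$. The expression in parentheses is minimized at $t=t_0$, where it equals $3t_0^2/(\nu h^2)$. By (4), $\rho\ge(1-o(1))\,c_pk^{2/3}$. ∎
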